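# Tensor Network-Constrained Kernel Machines as High-Accuracy Gaussian Process Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Train (TT)-constrained kernel machines with i.i.d. cores tend to a Gaussian Process (GP) as their ranks grow, but so slowly that they have been considered unsuitable for simulating it. In this paper we use them to sample both the GP prior and the GP posterior predictive distribution in less time than it takes to write down the kernel matrix. Consider a product kernel with $M$ basis functions per dimension, $N$ arbitrary inputs in dimension $D$, bounded labels and constant noise variance. Our sampler has total variation error at most $\delta$ and expected cost $N^{1.868}\operatorname{poly}(D,M,\log(N/\delta))$. The result extends to the Gaussian kernel with arbitrary lengthscales. In contrast, computing the posterior mean with the same dependence on the accuracy requires essentially quadratic time under the Orthogonal Vectors conjecture. The proof converts the error of a finite-rank TT into exactly Gaussian white noise, which then serves as the observation noise of the GP.

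## 1 Introduction

*Tensor Networks* (TNs) describe a large array as a contraction of small ones. Imposing this format on the weights of a kernel machine makes it possible to work with exponentially many tensor-product basis functions [1, 2]. The price is that the constrained model differs from the kernel method it replaces.

*Gaussian Processes* (GPs) need no such constraint, but they are expensive. Joint samples at $N$ inputs, as used in simulation and Thompson sampling, are normally obtained by factorizing the kernel matrix or by multiplying with it. In high dimension a single accurate product already costs about $N^2$ operations, and there is complexity-theoretic evidence that accurate kernel computations cannot avoid this [3].

Wesel and Batselier [4] proved that *Tensor Train* (TT)-constrained kernel machines with i.i.d. cores converge to a product-kernel GP. They closed by observing that the convergence is too slow for these models to stand in for the GP prior. This leaves a natural question. Can a TN of finite rank deliver samples from the true GP more cheaply than the kernel matrix can?

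In this paper we show that it can, for the posterior as well as the prior. If matrices of order $n$ can be multiplied in $O(n^\omega)$ operations, then at constant noise level the cost of our sampler grows as
$$N^{\frac52-\frac{3}{2\omega}},$$
which is subquadratic for every $\omega<3$. We assume nothing about the geometry of the inputs or the spectrum of the kernel matrix. The total variation error $\delta$ enters only through $\log(1/\delta)$, so it can be made smaller than every inverse polynomial without changing the exponent. The posterior mean admits no such algorithm under the Orthogonal Vectors conjecture. In this sense, sampling a GP posterior is easier than computing its mean.

The argument has three parts.

1. A TT with data-adapted left cores and i.i.d. Gaussian right cores encloses each entry of a kernel matrix-vector product in an interval. These intervals are short on average.
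2. Each entry is rounded to a random lattice for which the rounding error is exactly normal. Most intervals determine the rounded value, and we evaluate the remaining entries directly. The outcome no longer depends on the TT.
3. The sampling algorithm is arranged so that these normal errors add up to the noise that the GP model prescribes.

Section 2 fixes the setting, and Section 3 states the results and the algorithm. Earlier work is discussed in Section 4, and Section 5 concludes. Notation and proofs are in Appendices A and B.

## 2 Background

Let $f$ be a centered GP with kernel $k$. Let $x_1,\dots,x_N\in\mathbb R^D$, with $N\ge2$, have kernel matrix $K$. We divide the inputs into a training block, indexed by $o$, and a test block, indexed by $*$. The labels $y$ are observations of $f$ on the training block with noise variance $\sigma^2$. Put
$$\Sigma=K_{oo}+\sigma^2I,\qquad m=K_{*o}\Sigma^{-1}y .$$
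Our target is the joint predictive distribution of test outputs with noise variance $\nu^2$,
$$\Pi=\mathcal N\big(m,\;K_{**}-K_{*o}\Sigma^{-1}K_{o*}+\nu^2I\big).$$
The usual choice is $\nu=\sigma$. If the training block is empty, then $\Pi$ is the prior $\mathcal N(0,K+\nu^2I)$.

### 2.1 Product Kernels

**Definition 2.1 (Product kernel).** We consider kernels
$$k(x,x')=\prod_{d=1}^D\varphi_d(x_d)^{\mathsf T}\varphi_d(x'_d),\qquad \varphi_d(x_d)\in\mathbb R^M,\quad \|\varphi_d(x_d)\|\le1 .$$

This is the setting of [4], with the prior covariances absorbed into the basis functions and the scale normalized. The algorithm is given the vectors $\varphi_d(x_{n,d})$. If $K_d$ is the kernel matrix of the $d$-th factor, then $K=K_1\odot\cdots\odot K_D$.

### 2.2 Tensor Network-Constrained Kernel Machines

**Definition 2.2 (TT-constrained kernel machine).** A TT-constrained kernel machine of rank at most $R$ is a function $A_1(x_1)\cdots A_D(x_D)$. Here $A_d(x_d)$ is an $R_{d-1}\times R_d$ matrix that depends linearly on $\varphi_d(x_d)$, with $R_0=R_D=1$ and all $R_d\le R$. The coefficients of $A_d$ form the $d$-th core.

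Applying one core at all $N$ inputs is a matrix-matrix product. This is where fast matrix multiplication enters.

### 2.3 Computational Model

We count real arithmetic operations, square roots, comparisons, and uniform or normal random draws. We fix any $\omega\in(2,3)$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. The symbol $\widetilde O$ hides a polynomial in $D$, $M$ and $\log(N/\delta)$.

## 3 TN-Constrained Kernel Machines as GP Samplers

**Theorem 3.1 (Subquadratic sampling of the GP).** *Consider a product kernel, arbitrary inputs, noise levels $0<\nu\le\sigma\le1$ and $0<\delta<1/2$. Let $B\ge1$ be a given number such that*
$$y^{\mathsf T}\Sigma^{-1}y\le B^2N\qquad\text{and}\qquad B/\nu\le N^{\frac1{\omega-1}-\frac12}.$$
*Then the output of the algorithm in Section 3.3 is within total variation distance $\delta$ of $\Pi$. Its expected cost is*
$$\widetilde O\Big(N^{\frac52-\frac3{2\omega}}\,(B/\nu)^{1-\frac1\omega}\Big).$$

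*Proof.* See Appendix B.6. ∎

The restriction on $B/\nu$ describes exactly the range in which this bound is at most $\widetilde O(N^2)$. One can take $B=1$ for the prior and $B=1/\sigma$ for any labels in $[-1,1]$. For labels drawn from the model, $B=2$ is valid except with exponentially small probability. The case $\sigma>1$ reduces to $\sigma=1$ by rescaling.

With $\omega=2.372$ [5] the exponent of $N$ is below $1.868$, and the cost remains subquadratic for $B/\nu\le N^{0.22}$. The bound $9/4$ on the matrix multiplication exponent announced in [6] would give every exponent above $11/6$. Strassen's algorithm already gives $1.966$.

**Corollary 3.2 (Gaussian kernel).** *Theorem 3.1 also holds for $k(x,x')=\exp\big(-\sum_d(x_d-x_d')^2/(2l_d^2)\big)$. The hidden factor is polynomial in $D$ and $\log(N/\delta)$, and does not depend on the lengthscales or the diameter of the inputs.*

*Proof.* See Appendix B.7. ∎

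From here on let $\ell=\lceil C_0\log(ND/\delta)\rceil$, where $C_0$ is a sufficiently large constant. An event is *negligible* if its probability is at most $(ND\ell)^{O(1)}e^{-\ell}$, with an exponent that does not depend on $C_0$. A rank $R$ is *admissible* if $256D^2\ell\le R\le1000D^2\ell^2N$.

### 3.1 A Data-Adapted TT Prior

The following model keeps exactly those directions that many inputs share, and represents the others with Gaussian cores.

**Definition 3.3 (Adapted TT prior).** Fix a rank $R$.

*Left cores.* Set $h_0=1$. For $d=1,\dots,D-1$, sample $R$ indices $n$ independently and uniformly. Let the columns of $V_d$ be an orthonormal basis of the span of the corresponding vectors $h_{d-1}(x_n)\otimes\varphi_d(x_{n,d})$. Let $V_D$ have no columns. For $d=1,\dots,D$ define
$$h_d=V_d^{\mathsf T}(h_{d-1}\otimes\varphi_d),\qquad e_d=(I-V_dV_d^{\mathsf T})(h_{d-1}\otimes\varphi_d).$$

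*Right cores.* Let $G_2,\dots,G_D$ be independent matrices with $R$ columns and i.i.d. $\mathcal N(0,1/R)$ entries. Define
$$z_D=1,\qquad z_d=G_{d+1}^{\mathsf T}(\varphi_{d+1}\otimes z_{d+1}).$$

*Model.* With independent standard normal matrices $W_d$, set
$$\hat f(x)=\sum_{d=1}^De_d(x)^{\mathsf T}W_d\,z_d(x).$$

Up to scaling, the right cores are those of [4]. Across the cut between coordinates $d$ and $d+1$, the first $d$ terms of $\hat f$ factor through $z_d$ and the others through $h_d$. Hence $\hat f$ is a TT-constrained kernel machine of rank at most $2R$.

Let $E_d$ and $Z_d$ have rows $e_d(x_n)^{\mathsf T}$ and $z_d(x_n)^{\mathsf T}$. Given the left and right cores, the values of $\hat f$ at the inputs are Gaussian with covariance
$$\hat K=\sum_{d=1}^DE_dE_d^{\mathsf T}\odot Z_dZ_d^{\mathsf T}.$$
We use this model in two ways.

**Lemma 3.4 (Products with error bars).** *Let $R$ be admissible and fix $v\in\mathbb R^N$. Building the model, drawing from $\mathcal N(0,\hat K)$ and computing $\hat Kv$ each cost $\widetilde O(NR^{\omega-1})$. At the same cost one obtains numbers $\rho_n\ge0$ such that, outside a negligible event,*
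$$|(Kv)_n-(\hat Kv)_n|\le\rho_n\ \text{ for all }n,\qquad \sum_n\rho_n\le96D^{3/2}\ell\,\frac NR\,\|v\|_K .$$

*Proof.* See Appendix B.3. ∎

**Lemma 3.5 (Preconditioner).** *Let $1/(4N)\le\lambda\le1$. One can build a model with covariance $\hat K$ and an implicitly represented symmetric matrix $Q$ such that, outside a negligible event, $P=\hat K+\lambda I$ satisfies*
$$\tfrac78(K+\lambda I)\preceq P\preceq\tfrac98(K+\lambda I),\qquad (1-2^{-\ell})P^{-1}\preceq Q\preceq(1+2^{-\ell})P^{-1}.$$
*The construction, a product with $\hat K$ or $Q$, and a draw from $\mathcal N(0,\hat K)$ each cost $\widetilde O\big(N(N/\lambda)^{(\omega-1)/2}\big)$. The same holds with $K$ replaced by any principal submatrix.*

*Proof.* See Appendix B.4. ∎

Such an approximation does not by itself give a sampler. Two Gaussians in $\mathbb R^N$ whose covariances differ by a factor $9/8$ are at total variation distance $1-o(1)$.

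### 3.2 From Approximation Error to Gaussian Noise

The next lemma is the layered multishift coupling of Wilson [7].

**Lemma 3.6 (Gaussian rounding).** *Let $L$ be the length of a standard normal vector in $\mathbb R^3$, and let $U$ be independent and uniform on $[0,1]$. For $s>0$, let $q(t)$ be the point of $\{2sL(j+U):j\in\mathbb Z\}$ nearest to $t$, with ties broken upward. Then $q$ is nondecreasing, and for all fixed $t\in\mathbb R$ and $\rho\ge0$,*
$$q(t)-t\sim\mathcal N(0,s^2),\qquad \mathbb P\big(q(t-\rho)\ne q(t+\rho)\big)\le\rho/s .$$

*Proof.* See Appendix B.5. ∎

We define a procedure $\operatorname{Mul}(v,s)$, which uses fresh randomness at every call.

1. Compute $\hat Kv$ and $\rho$ as in Lemma 3.4.
2. Draw independent copies $q_1,\dots,q_N$ of $q$.
3. For each $n$, apply $q_n$ to both numbers $(\hat Kv)_n\pm\rho_n$. If the results agree, return their common value as entry $n$. Otherwise compute $(Kv)_n$ directly and return $q_n((Kv)_n)$.

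**Theorem 3.7 (Kernel products with exactly Gaussian error).** *Fix $v$, $s>0$ and an admissible $R$, and put $\tau=\|v\|_K/s$. The vector $\xi$ defined by $s\xi_n=q_n((Kv)_n)-(Kv)_n$ has law $\mathcal N(0,I)$. Outside an event of probability at most $(1+\tau)(ND\ell)^{O(1)}e^{-\ell}$,*
$$\operatorname{Mul}(v,s)=Kv+s\xi .$$
*The expected cost is $\widetilde O(NR^{\omega-1}+N^2\tau/R)$. The cost never exceeds $\widetilde O(NR^{\omega-1}+N^2)$.*

*Proof.* See Appendix B.5. ∎

The law of $\xi$ does not depend on the rank. A lower rank only increases the number of rows of $K$ that must be evaluated. At constant noise level we will have $\tau$ of order $\sqrt N$, and the two terms of the cost then balance at $R=N^{3/(2\omega)}$.

### 3.3 The Sampler

Put $\chi=B\sqrt N/\nu$. All calls to Mul use the rank $R=\lceil256D^2\ell\,(N\chi)^{1/\omega}\rceil$. Vectors on the training block are padded with zeros when passed to Mul.

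**Step 1: prior sample.** Set $\lambda=\nu^2/4$ and take $\hat K,Q$ from Lemma 3.5. Start from $p_0=0$. For $t=0,\dots,\ell$, draw $\hat f_t\sim\mathcal N(0,\hat K)$ and set
$$p_{t+1}=Q\big(\hat f_t+\hat Kp_t-\operatorname{Mul}(p_t,\sqrt\lambda)\big).$$
Then set
$$p=(p_\ell+p_{\ell+1})/\sqrt2,\qquad u=\lambda p+\operatorname{Mul}(p,\sqrt\lambda).$$

**Step 2: linear solve.** Take $Q_o$ from Lemma 3.5, applied to $K_{oo}$ with parameter $\sigma^2$. Choose $s_t=2^{-t}s_0$ so that $\sum_{t<\ell}s_t^2=\sigma^2-\nu^2/2$. Start from $r_0=y-u_o$. For $t=0,\dots,\ell-1$, set
$$v_t=Q_or_t,\qquad r_{t+1}=r_t-\sigma^2v_t-\operatorname{Mul}(v_t,s_t)_o .$$
Then set $\alpha=\sum_{t<\ell}v_t$.

**Step 3: prediction.** Return $u_*+\operatorname{Mul}(\alpha,\nu/\sqrt2)_*$.

Step 1 turns $O(\ell)$ samples from the TT prior into one sample from the GP prior, with part of the noise withheld. In Step 2 the residual is updated and never recomputed, so the errors of Mul accumulate in the right-hand side. Their sum is the noise withheld from the training outputs. Step 3 supplies the noise withheld from the test outputs.

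### 3.4 Comparison with MAP Estimation

The maximum a posteriori (MAP) prediction of the GP is $m$. It does not share this speedup.

In the *Orthogonal Vectors* (OV) problem one is given two sets of $N/2$ vectors in $\{0,1\}^D$, and asks whether a vector in the first is orthogonal to a vector in the second. The OV conjecture rules out algorithms of cost $N^{2-c}\operatorname{poly}(D)$ with $c>0$. For word-RAM algorithms it follows from the Strong Exponential Time Hypothesis [8]. The following reduction is in the style of [3].

**Proposition 3.8 (Hardness of the mean).** *Let $M=2$, $\sigma=\nu=1$ and $0<c<1$. Each of the following yields a randomized algorithm for OV of cost $N^{2-c}\operatorname{poly}(D,\log N)$:*

1. *an algorithm of cost $\widetilde O(N^{2-c})$ that approximates every entry of $m$ within $\delta$ for labels in $\{-1,1\}$;*
2. *a sampler for $\Pi$ with total variation error $1/100$ and cost $N^{2-c}\operatorname{poly}(D,\log(NB))$ for all $B$.*

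*Proof.* See Appendix B.8. ∎

Theorem 3.1 applies with $B=1$ to the instances in the first item. The second item shows that, under the conjecture, the dependence on $B$ cannot be made polylogarithmic.

## 4 Related Work

GP limits of TNs are studied in [4, 9, 10], and variational inference for TT kernel machines in [11]. These works describe or fit the TN model itself. Here the TN is a computational device, and the distribution sampled is that of the unconstrained GP.

Krylov and contour-integral samplers [12, 13] rely on accurate products with $K$, which take quadratic time on general inputs. Total variation guarantees for contour-integral and random-feature samplers are given in [14]. The fast Gauss transform [15] is efficient in low dimension, and Nyström methods [16] are efficient when the effective dimension is small. Indyk, Kapralov, Sheth and Wagner [17] approximate Gaussian kernel products with error $\epsilon\|v\|$ at cost about $DN^{1.89}/\epsilon^2$, assuming that the entries of $K$ sum to $O(N)$. Shah, Silwal and Xu [18] obtain faster products with nonnegative vectors, again with polynomial dependence on $1/\epsilon$. We know of no earlier subquadratic sampler for arbitrary high-dimensional inputs with polylogarithmic dependence on the accuracy.

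The TT construction draws on several known ideas. Norm preservation by Gaussian TTs and related sketches is studied in [19–22], and Lemma B.2 is an elementary bound of this kind. Lemma B.1 is a standard Nyström estimate. The form of $\hat f$ is that of a tangent vector to the TT manifold [23]. Hadamard products of low-rank factors were used for GP inference in [24]. The evaluation of product features by fast matrix multiplication appears in [25, 26].

The same is true of the sampling steps. The rounding is from [7]. Avoiding an exact evaluation whenever cheap bounds decide the outcome is the squeeze principle [27]. Saks and Zhou [28] used random rounding to make a result independent of the estimator that produced it. Averaging consecutive iterates in Step 1 is the mechanism that makes the Leimkuhler–Matthews integrator [29] exact for Gaussians. Step 3 is Matheron's rule [30], and the recursion in Lemma 3.5 follows [31].

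## 5 Conclusion

We have shown that TT-constrained kernel machines lead to subquadratic samplers for the prior and the posterior predictive distribution of product-kernel GPs, on arbitrary inputs and with negligible total variation error. The finite rank of the TT affects the running time and leaves no polynomial bias in the samples.

The result is asymptotic. It uses subcubic matrix multiplication and real arithmetic, the polynomial factors have not been optimized, and we report no experiments. It also requires a Gaussian likelihood and test outputs with some noise. Whether noise-free function values or GP classification posteriors can be sampled as quickly remains open.

## A Notation

We write $\otimes$ for the Kronecker product, $\odot$ for the entrywise product and $\preceq$ for the positive semidefinite order. Ordinary matrix products are taken before $\odot$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|v\|_A^2=v^{\mathsf T}Av$.

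Let $\phi_{n,d}=\varphi_{d+1}(x_{n,d+1})\otimes\cdots\otimes\varphi_D(x_{n,D})$, with $\phi_{n,D}=1$. The matrix with rows $\phi_{n,d}^{\mathsf T}$ is $\Phi_{>d}$, and
$$K_{>d}=\Phi_{>d}\Phi_{>d}^{\mathsf T}=K_{d+1}\odot\cdots\odot K_D .$$
An empty entrywise product is the all-ones matrix. Note that $\|K\|\le\operatorname{tr}K\le N$.

## B Proofs

### B.1 Standard Tools

**Schur product theorem.** If $A\preceq A'$ and $C\succeq0$, then $A\odot C\preceq A'\odot C$. In particular, if $A,C\succeq0$ and the diagonal of $C$ is at most one, then $\|A\odot C\|\le\|A\|$.

**Matrix Bernstein inequality [32].** Let $X_1,\dots,X_R$ be i.i.d. symmetric matrices of order at most $N$, with $0\preceq X_r\preceq bI$ and $\mathbb EX_r\preceq I$. The centered summands have norm at most $b$ and second moment at most $bI$. Hence, for $0<t\le1$,
$$\mathbb P\Big(\Big\|\frac1R\sum_rX_r-\mathbb EX_1\Big\|>t\Big)\le2Ne^{-Rt^2/(3b)}.\tag{1}$$

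**Weighted chi-square bound [33, Lemma 1].** For nonnegative weights $w_i$ and independent standard normals $g_i$,
$$\mathbb P\Big(\Big|\sum_iw_i(g_i^2-1)\Big|>2\|w\|\sqrt\ell+2\|w\|_\infty\ell\Big)\le2e^{-\ell}.\tag{2}$$

**Chebyshev iteration.** Suppose $P\succ0$ and $aP^{-1}\preceq Q'\preceq bP^{-1}$ with $a>0$. For $0<\epsilon\le1/2$ there is a polynomial $\pi$ of degree $O(\sqrt{b/a}\log(1/\epsilon))$ with $|1-t\pi(t)|\le\epsilon$ on $[a,b]$. The matrix $\pi(Q'P)Q'$ is then symmetric and lies between $(1-\epsilon)P^{-1}$ and $(1+\epsilon)P^{-1}$.

### B.2 The Left and Right Cores

Fix an admissible $R$ and put
$$\Delta=24N\ell/R\le N,\qquad \eta=8D\sqrt{\ell/R}\le\tfrac12 .$$

**Lemma B.1 (Left cores).** *We have*
$$K=\sum_{d=1}^DE_dE_d^{\mathsf T}\odot K_{>d}.\tag{3}$$
*Outside a negligible event, $\|E_d\|^2\le\Delta$ for every $d<D$.*

*Proof.* Let the rows of $H_d$ and $F_d$ be $h_d$ and $h_{d-1}\otimes\varphi_d$ evaluated at the inputs. Then
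$$H_{d-1}H_{d-1}^{\mathsf T}\odot K_d=F_dF_d^{\mathsf T}=H_dH_d^{\mathsf T}+E_dE_d^{\mathsf T}.$$
Multiply entrywise by $K_{>d}$ and sum over $d$. Since $H_0$ is a column of ones and $H_D$ is empty, the sum telescopes to (3).

Now fix $d<D$ and condition on the earlier cores. The rows $f_n^{\mathsf T}$ of $F_d$ have norm at most one. We work in their span, whose dimension is at most $N$. Let $n_1,\dots,n_R$ be the sampled indices, and set
$$\Omega=F_d^{\mathsf T}F_d+\Delta I,\qquad X_r=\Omega^{-1/2}\big(Nf_{n_r}f_{n_r}^{\mathsf T}+\Delta I\big)\Omega^{-1/2}.$$
Then $\mathbb EX_r=I$ and $\|X_r\|\le2N/\Delta=R/(12\ell)$. By (1) with $t=1/2$, except with probability $2Ne^{-\ell}$,
$$\frac NR\sum_rf_{n_r}f_{n_r}^{\mathsf T}+\Delta I\succeq\tfrac12\Omega .$$
For a unit vector $w$ orthogonal to the sampled rows this gives $\|F_dw\|^2\le\Delta$. Since $E_d=F_d(I-V_dV_d^{\mathsf T})$, the claim follows. ∎

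Define linear maps by $S_D=1$ and $S_d=G_{d+1}^{\mathsf T}(I_M\otimes S_{d+1})$. Then $z_d(x_n)=S_d\phi_{n,d}$.

**Lemma B.2 (Right cores).** *For fixed $d$, $a$ and $b$, except with probability $4De^{-\ell}$,*
$$|\langle S_da,S_db\rangle-\langle a,b\rangle|\le\eta\|a\|\|b\| .$$

*Proof.* The vector $S_da$ is obtained by contracting $a$ with $G_D,G_{D-1},\dots,G_{d+1}$ in turn. Each step reshapes the current vector into a matrix $A$ and replaces it by $AG$, where $G$ is independent of $A$.

By the singular value decomposition, $\|AG\|_{\mathrm F}^2/\|A\|_{\mathrm F}^2$ has the conditional law of $R^{-1}\sum_i\sum_{r\le R}w_ig_{ir}^2$ for a probability vector $w$. By (2), this ratio lies in $1\pm4\sqrt{\ell/R}$ except with probability $2e^{-\ell}$. A product of at most $D$ such factors lies in $1\pm\eta$.

Finally, normalize $a$ and $b$, apply this bound to $a+b$ and $a-b$, and polarize. ∎

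### B.3 Proof of Lemma 3.4

A basis $V_d$ costs $\widetilde O(R^\omega)$: select a maximal independent subset of the sampled vectors [34] and orthonormalize it by block Cholesky factorization. Forming $H_d$, $E_d$ and $Z_d$ takes matrix products with dimensions at most $N$, $RM$ and $R$. Splitting into square blocks, each costs $O(M(N+R)R^{\omega-1})=\widetilde O(NR^{\omega-1})$. To draw $\hat f$, form $E_dW_d$ and take inner products of its rows with those of $Z_d$.

Let $a_{n,d}^{\mathsf T}$ be row $n$ of $E_dE_d^{\mathsf T}\operatorname{diag}(v)\Phi_{>d}$. These vectors are used only in the analysis. By (3) and the definition of $\hat K$,
$$(Kv)_n=\sum_d\langle a_{n,d},\phi_{n,d}\rangle,\qquad (\hat Kv)_n=\sum_d\langle S_da_{n,d},S_d\phi_{n,d}\rangle .$$
The terms with $d=D$ agree. The vector $S_da_{n,d}$ is row $n$ of $E_d\big(E_d^{\mathsf T}\operatorname{diag}(v)Z_d\big)$, which takes two more products of the same dimensions. We can therefore compute $\hat Kv$ and
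$$\rho_n=2\eta\sum_{d<D}\|S_da_{n,d}\|$$
within the stated cost.

The vectors $a_{n,d}$ are independent of the right cores. Apply Lemma B.2 to all pairs $(a_{n,d},\phi_{n,d})$ and $(a_{n,d},a_{n,d})$. Outside a negligible event,
$$\tfrac12\|a_{n,d}\|^2\le\|S_da_{n,d}\|^2\le\tfrac32\|a_{n,d}\|^2,\qquad |(Kv)_n-(\hat Kv)_n|\le\eta\sum_{d<D}\|a_{n,d}\|\le\rho_n .$$
On the event of Lemma B.1,
$$\sum_{d<D}\sum_n\|a_{n,d}\|^2\le\Delta\sum_{d<D}\|E_d^{\mathsf T}\operatorname{diag}(v)\Phi_{>d}\|_{\mathrm F}^2=\Delta\sum_{d<D}v^{\mathsf T}(E_dE_d^{\mathsf T}\odot K_{>d})v\le\Delta\|v\|_K^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_n\rho_n\le2\eta\sqrt{\tfrac32ND\Delta}\;\|v\|_K=96D^{3/2}\ell\,\frac NR\|v\|_K .\qquad∎$$

### B.4 Proof of Lemma 3.5

**Spectral approximation.** We prove the bound on $P$ for every $\lambda\in[1/(4N),N]$, using the admissible rank
$$R=\big\lceil400D^2\ell^2\sqrt{N/\lambda}\,\big\rceil .$$
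Condition on left cores for which the bound in Lemma B.1 holds. Define
$$Y_j=\sum_{d\le j}E_dE_d^{\mathsf T}\odot K_{d+1}\odot\cdots\odot K_j,\qquad T_j=\sum_{d>j}E_dE_d^{\mathsf T}\odot Z_dZ_d^{\mathsf T},$$
$$\Psi_j=Y_j\odot Z_jZ_j^{\mathsf T}+T_j+\lambda I .$$
Then $\Psi_D=K+\lambda I$ by (3), and $\Psi_1=P$. For $j<D$ the Schur product theorem gives $\|Y_j\|\le D\Delta$.

Fix $j<D$ and put $C=K_{j+1}\odot Z_{j+1}Z_{j+1}^{\mathsf T}$. Since $Y_{j+1}=Y_j\odot K_{j+1}+E_{j+1}E_{j+1}^{\mathsf T}$, we have
$$\Psi_{j+1}=Y_j\odot C+T_j+\lambda I .$$
Condition on $G_{j+2},\dots,G_D$, which determine $C$ and $\Psi_{j+1}$. By Lemma B.2, outside a negligible event the diagonal of $C$ is at most $2$. The columns $g_1,\dots,g_R$ of $\sqrt R\,Z_j$ are i.i.d. $\mathcal N(0,C)$. Setting
$$X_r=\Psi_{j+1}^{-1/2}\operatorname{diag}(g_r)\,Y_j\operatorname{diag}(g_r)\,\Psi_{j+1}^{-1/2},$$
we have $X_r\succeq0$, $\mathbb EX_r\preceq I$ and
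$$\Psi_{j+1}^{-1/2}\Psi_j\Psi_{j+1}^{-1/2}-I=\frac1R\sum_rX_r-\mathbb EX_1 .$$

Let $X_r'=X_r$ if $\|g_r\|_\infty^2\le4\ell$, and $X_r'=0$ otherwise. The second case has probability at most $2Ne^{-\ell}$, so outside a negligible event it occurs for no $r$.

For a unit vector $w$, the variable $w^{\mathsf T}X_1w$ is a nonnegative Gaussian quadratic form with mean at most one. Its second moment is thus at most three, and the Cauchy–Schwarz inequality gives
$$\|\mathbb EX_1-\mathbb EX_1'\|\le\sqrt{6Ne^{-\ell}}\le1/(20D).$$
Moreover $\|X_r'\|\le b:=4\ell D\Delta/\lambda$. For $t=1/(20D)$,
$$\frac{Rt^2}{3b}=\frac{R^2\lambda}{115200\,D^3\ell^2N}\ge\ell .$$
By (1), outside a negligible event $\Psi_j$ lies between $(1-\frac1{10D})\Psi_{j+1}$ and $(1+\frac1{10D})\Psi_{j+1}$. Multiplying over $j$ gives factors between $0.9$ and $e^{0.1}$, which proves the bound on $P$.

**Inversion.** Let $\theta\ge2$ be a constant chosen below. Set $\lambda_i=\theta^i\lambda$, and let $J$ be the first index with $\lambda_J\ge N$. For each $i<J$ build $P_i=\hat K_i+\lambda_iI$ as above. We construct symmetric matrices $Q_i$ with
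$$\tfrac13(K+\lambda_iI)^{-1}\preceq Q_i\preceq2(K+\lambda_iI)^{-1}.\tag{4}$$
Since $\|K\|\le N$, the matrix $Q_J=\lambda_J^{-1}I$ qualifies. If $Q_{i+1}$ qualifies, then
$$\tfrac7{24\theta}P_i^{-1}\preceq Q_{i+1}\preceq\tfrac94P_i^{-1}.$$
Chebyshev iteration with $\epsilon=1/2$ gives a matrix $Q_i$ satisfying (4). It uses at most $c\sqrt\theta$ products with $P_i$ and $Q_{i+1}$, where $c$ is an absolute constant.

A product with $P_i$ costs at most $\mu\,\theta^{-i(\omega-1)/2}$, where $\mu=\widetilde O(N(N/\lambda)^{(\omega-1)/2})$. The cost $t_i$ of applying $Q_i$ therefore satisfies
$$t_i\le c\sqrt\theta\,\big(t_{i+1}+\mu\,\theta^{-i(\omega-1)/2}\big),\qquad t_J=O\big(\mu\,\theta^{-(J-1)(\omega-1)/2}\big).$$
Because $\omega>2$, we can choose $\theta$ with $c\sqrt\theta\le\frac12\theta^{(\omega-1)/2}$. The resulting series is geometric, so $t_0=O(\mu)$. One more Chebyshev iteration, with $P=P_0$, $Q'=Q_0$ and $\epsilon=2^{-\ell}$, produces $Q$.

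The spectral bounds on the $P_i$ pass to principal submatrices, and products with these are computed by padding with zeros. The same recursion proves the last assertion. ∎

### B.5 Proofs of Lemma 3.6 and Theorem 3.7

*Proof of Lemma 3.6.* Monotonicity is clear. Given $L$, the error $q(t)-t$ is uniform on $[-sL,sL]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $(q(t)-t)/s$ has the law of a coordinate of a standard normal vector.

Given $L$, the jumps of $q$ form a uniformly shifted lattice of spacing $2sL$. An interval of length $2\rho$ contains a jump with probability at most $\rho/(sL)$. Finally, $\mathbb E[1/L]=\sqrt{2/\pi}<1$. ∎

*Proof of Theorem 3.7.* The law of $\xi$ follows from Lemma 3.6 and the independence of the $q_n$. On the event of Lemma 3.4, interval $n$ contains $(Kv)_n$. By monotonicity, both branches of Mul then return $q_n((Kv)_n)$.

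We evaluate $q_n(t)$ by bisection in $O(\ell)$ operations if $|t|\le e^\ell sL_n$. Otherwise we declare failure and return zero. On the event of Lemma 3.4 we have $|(Kv)_n|\le\|v\|_K$ and $\rho_n\le N\|v\|_K$, so every argument satisfies $|t|\le3N\|v\|_K$. Markov's inequality for $1/L_n$ bounds the probability of such a failure by $3N^2\tau e^{-\ell}$.

The intervals are independent of the $q_n$. Given the intervals, the expected number of entries computed directly is at most $\sum_n\rho_n/s$. On the event of Lemma 3.4 this is $\widetilde O(N\tau/R)$. Each direct evaluation costs $O(NDM)$. There are never more than $N$ of them, so the negligible event adds only $\widetilde O(1)$ to the expected cost. ∎

### B.6 Proof of Theorem 3.1

The hypotheses give $\chi\le N^{1/(\omega-1)}\le N$, and the numbers $B$, $1/\nu$ and $1/\sigma$ are at most $\sqrt N$. Thus all ranks are admissible and Lemma 3.5 applies. We condition on both preconditioners satisfying that lemma.

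Consider first the *ideal run*, in which every call to Mul returns $Kv+s\xi$ with $\xi$ as in Theorem 3.7. Given everything before the call, $\xi$ is standard normal. These noise vectors and the draws $\hat f_t$ are therefore mutually independent, even though the arguments $v$ are chosen adaptively.

**The prior sample.** Put
$$\Theta=K+\lambda I,\qquad A=I-P^{-1/2}\Theta P^{-1/2},\qquad \Gamma=P^{1/2}QP^{1/2}.$$
Then $\|A\|\le1/7$ and $\|\Gamma-I\|\le2^{-\ell}$. Since $\hat K-K=P-\Theta$, the vectors $a_t=P^{1/2}p_t$ satisfy
$$a_{t+1}=\Gamma(Aa_t+g_t),\qquad g_t=P^{-1/2}\big(\hat f_t-\sqrt\lambda\,\xi_t\big).$$
The $g_t$ are i.i.d. $\mathcal N(0,I)$, because $P=\hat K+\lambda I$.

For comparison, draw $\bar a_0\sim\mathcal N(0,(I-A^2)^{-1})$ independently and set $\bar a_{t+1}=A\bar a_t+g_t$. This sequence is stationary, and $\mathbb E\|\bar a_t\|\le2\sqrt N$. The Gaussian vector $(\bar a_\ell+\bar a_{\ell+1})/\sqrt2$ has covariance
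$$(I+A)(I-A^2)^{-1}=(I-A)^{-1}=P^{1/2}\Theta^{-1}P^{1/2}.$$
Hence $\bar p=P^{-1/2}(\bar a_\ell+\bar a_{\ell+1})/\sqrt2$ has law $\mathcal N(0,\Theta^{-1})$. Step 1 returns $u=\Theta p+\sqrt\lambda\,\xi$. With the same $\xi$,
$$\bar u=\Theta\bar p+\sqrt\lambda\,\xi\sim\mathcal N\big(0,K+\tfrac{\nu^2}2I\big).$$

To compare $u$ with $\bar u$, note that $\|\Gamma A\|\le1/2$ and
$$a_{t+1}-\bar a_{t+1}=\Gamma A(a_t-\bar a_t)+(\Gamma-I)\bar a_{t+1}.$$
Induction gives $\mathbb E\|a_t-\bar a_t\|\le2\sqrt N(2^{-t}+2^{1-\ell})$. Since $\|\Theta P^{-1/2}\|^2\le\frac87(N+1)\le2N$, we obtain
$$\mathbb E\|u-\bar u\|\le12N2^{-\ell}.\tag{5}$$
Also $K\preceq\frac87P$, so $\mathbb E\|p_t\|_K$ and $\mathbb E\|p\|_K$ are $O(\sqrt N)$.

**The linear solve.** Lemma 3.5 gives $\|I-\Sigma^{1/2}Q_o\Sigma^{1/2}\|\le1/4$. The choice of the $s_t$ gives $\sigma/2\le s_0\le\sigma$. Writing $\xi_t'$ for the training part of the noise in call $t$, we have
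$$r_{t+1}=r_t-\Sigma v_t-s_t\xi_t'=(I-\Sigma Q_o)r_t-s_t\xi'_t.\tag{6}$$
The numbers $b_t=\mathbb E\|r_t\|_{\Sigma^{-1}}$ therefore satisfy $b_{t+1}\le b_t/4+2^{-t}\sqrt N$. The covariance of $\bar u_o$ is at most $\Sigma$, so by (5),
$$b_0\le B\sqrt N+\sqrt N+12N2^{-\ell}/\sigma\le3B\sqrt N .$$
By induction,
$$b_t\le4B\sqrt N\,2^{-t},\qquad\text{and hence}\qquad \mathbb E\|v_t\|_{K_{oo}}\le\tfrac54b_t\le5B\sqrt N\,2^{-t}.\tag{7}$$
Summing (6) over $t$ gives
$$\alpha=\Sigma^{-1}(y-u_o-\zeta_o-r_\ell),\qquad \zeta_o=\sum_{t<\ell}s_t\xi_t'\sim\mathcal N\big(0,(\sigma^2-\tfrac{\nu^2}2)I\big).$$

**The output.** Let $\zeta_*\sim\mathcal N(0,\frac{\nu^2}2I)$ be the test part of the noise in Step 3. The vectors $\bar u$, $\zeta_o$ and $\zeta_*$ are independent. Thus $w=\bar u+(\zeta_o,\zeta_*)$ is centered Gaussian with covariance $K+\operatorname{diag}(\sigma^2I,\nu^2I)$. The ideal run returns $\bar y+\varepsilon$, where
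$$\bar y=w_*+K_{*o}\Sigma^{-1}(y-w_o),\qquad \varepsilon=(u-\bar u)_*-K_{*o}\Sigma^{-1}\big((u-\bar u)_o+r_\ell\big).$$
The vector $\bar y$ is Gaussian with mean $m$ and covariance $K_{**}+\nu^2I-K_{*o}\Sigma^{-1}K_{o*}$. Its law is exactly $\Pi$.

We have $K_{*o}\Sigma^{-1}K_{o*}\preceq K_{**}\preceq NI$. So (5) and (7) give
$$\mathbb E\|\varepsilon\|\le12N2^{-\ell}(1+\sqrt N/\sigma)+4BN2^{-\ell}.$$
Condition on $\bar a_0$ and on everything before Step 3. Then $\bar y$ and $\bar y+\varepsilon$ are Gaussian with covariance $\frac{\nu^2}2I$, and their means differ by $\varepsilon$. Their conditional total variation distance is at most $\|\varepsilon\|/\nu$. Averaging shows that the ideal output is within $N^{O(1)}2^{-\ell}\le\delta/2$ of $\Pi$.

**The actual run and its cost.** The bounds on $p_t$ and $p$, together with (7), show that each of the $O(\ell)$ calls in the ideal run satisfies
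$$\mathbb E\big[\|v\|_K/s\big]=O(\chi).$$
Execute the actual and ideal runs with the same random numbers. They coincide unless a call fails on the argument it receives in the ideal run. By Theorem 3.7 and Lemma 3.5, the probability that this happens or that a preconditioner fails is $(ND\ell)^{O(1)}e^{-\ell}$. For large $C_0$ this is at most $\min(\delta/2,1/N)$. This proves the total variation bound.

By Theorem 3.7, the calls have total expected cost
$$\widetilde O\big(NR^{\omega-1}+N^2\chi/R\big)=\widetilde O\big(N(N\chi)^{1-1/\omega}\big).$$
This includes the failure event, which has probability at most $1/N$ and on which we use the worst-case bound. All other work costs $\widetilde O(N\chi^{\omega-1})$ by Lemma 3.5. That is no larger, because $\chi^{\omega-1}\le N$. Substituting $\chi=B\sqrt N/\nu$ completes the proof. ∎

### B.7 Proof of Corollary 3.2

Rescale each coordinate so that $l_d=1$. Put $g(t)=e^{-t^2/2}$, and let $h\ge1$ be an integer.

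**A periodic approximation.** Poisson summation gives
$$\sum_{j\in\mathbb Z}g(t+2hj)=\frac{\sqrt{2\pi}}{2h}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/(2h^2)}\cos(\pi jt/h).$$
Truncate the right side to $|j|\le h^2$ and divide by the value at zero. Call the result $\kappa$. Gaussian tail bounds give $|\kappa-g|=O(e^{-h^2/2})$ on $[-h,h]$. The coefficients of $\kappa$ are nonnegative and sum to one. Hence $|\kappa|\le1$, and $\kappa(t-t')=\psi(t)^{\mathsf T}\psi(t')$ for unit vectors $\psi(t)$ consisting of $2h^2+1$ weighted sines and cosines.

**Removing the diameter.** Sort the values of one coordinate, and shrink every gap larger than $h$ to $h$. This changes the entries of that factor kernel by at most $e^{-h^2/2}$. All differences $t$ now satisfy $|t|\le Nh$.

Let $J=\lceil\log_2N\rceil$. Choose $\gamma_j=2^j\gamma_0$ with $\sum_{j=0}^J\gamma_j^{-2}=1$, so that $\gamma_0\ge1$ and $g(t)=\prod_{j=0}^Jg(t/\gamma_j)$. We replace this product by $\prod_{j=0}^J\kappa(t/\gamma_j)$.

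If $|t|\le h\gamma_0$, every factor is accurate and the error is $O(Je^{-h^2/2})$. Otherwise some $j\le J$ satisfies $h/2<|t|/\gamma_j\le h$, and both products are $O(e^{-h^2/8})$ in absolute value.

Doing this for every coordinate gives a product kernel with $D(J+1)$ factors and $M=2h^2+1$. Its matrix $K'$ differs from $K$ entrywise by at most $\epsilon=O(DJe^{-h^2/8})$. The basis functions can be evaluated to this accuracy by Taylor series and then normalized.

**Stability.** For both kernels, $\Sigma$ and the covariance of $\Pi$ lie between $I/N$ and $2NI$. Also $\|y\|^2\le2N^3$. Replacing $K$ by $K'$ therefore changes the mean of $\Pi$, its covariance and $y^{\mathsf T}\Sigma^{-1}y$ by at most $N^{O(1)}\epsilon$. The Gaussian relative entropy formula and Pinsker's inequality bound the change in total variation by $N^{O(1)}\epsilon$.

Take $h^2$ to be a large multiple of $\log(ND/\delta)$, and run the sampler for $K'$ with error $\delta/2$. The bound on the labels holds for $K'$ up to a factor two, which only changes the constants in (7). ∎

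### B.8 Proof of Proposition 3.8

Take $\varphi_d(t)=(\cos t,\sin t)$, so that $k(x,x')=\prod_d\cos(x_d-x'_d)$. Map each vector $a$ of the first set to the training input $-\frac\pi4a$, and each vector $b$ of the second set to the test input $\frac\pi4b$. The kernel between these inputs is zero if $a$ and $b$ are not orthogonal, and at least $2^{-D/2}$ if they are. Draw the labels as independent uniform signs.

If there is no orthogonal pair, then $m=0$. Otherwise some row $w^{\mathsf T}$ of $K_{*o}\Sigma^{-1}$ has norm at least $2^{-D/2}/N$, because $\|\Sigma\|\le N$. Since $\mathbb E(w^{\mathsf T}y)^4\le3\|w\|^4$, the Paley–Zygmund inequality gives
$$\mathbb P\big(\|m\|_\infty\ge2^{-D/2}/(2N)\big)\ge3/16 .$$
Accuracy $\delta=2^{-D/2}/(5N)$ thus separates the two cases with constant probability, and $\log(1/\delta)=O(D+\log N)$. Repeating the test proves the first item.

For the second item, multiply the labels by $B=2^{D/2}N^2$. Every predictive variance is at most two. If there is no orthogonal pair, a sample has an entry of magnitude above $N/4$ with probability at most $1/100+o(1)$. If there is one, this probability is at least $3/16-1/100-o(1)$. Repetition again decides OV. ∎
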